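# Gaussian-Process Evidence Estimates from a Vanishing Fraction of the Data: The Role of Log-Concavity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernels for Gaussian processes are usually chosen by comparing their evidence, which depends on all $N$ data points. We ask when the log evidence can be estimated to within $\varepsilon N$ after reading only $o(N)$ points in random order. We consider bounded kernels and *moderate* datasets, on which the posterior latent values and the log-likelihoods at zero have bounded mean squares. We show that $o(N)$ points suffice whenever the log-likelihood is concave and Lipschitz. This includes logistic classification and regression with Laplace or Huber noise, in any dimension and for any kernel spectrum.

Two lower bounds, proved for the linear kernel in unbounded dimension, delimit this result. Among additive noise models whose log-density has bounded first and second derivatives, log-concavity is necessary: without it, a constant fraction of the data must be read. For the log-concave models in this class, and for logistic classification, the saving is necessarily tiny: for every $h$ there is an accuracy at which $N/\log^{(h)}N$ points do not suffice, where $\log^{(h)}$ is the $h$-fold logarithm. Our main tool is a dimension-free extrapolation theorem for arbitrary bounded statistics of a random subset.

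**Keywords:** Gaussian Processes, Marginal Likelihood, Early Stopping, Sample Complexity

## 1 Introduction

The evidence, or marginal likelihood, is the standard criterion for choosing the kernel of a Gaussian process. It has to be evaluated for many candidate kernels, and every evaluation involves the whole dataset. Bartels, Boomsma, Frellsen and Garreau (2021) observed that one of its ingredients, the log-determinant of the kernel matrix, can often be predicted from the first part of a shuffled dataset. They turned this into a stopping rule for the Cholesky decomposition, and named hyperparameter optimization as their long-term goal.

This suggests a basic question. Does a small fraction of the data determine the evidence of the whole? The difficult case is the one in which the model keeps learning after the subset has been read. The evidence per point of the subset is then a biased guide, and most of the interactions that matter involve points that are never seen.

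We answer the question for likelihoods whose logarithm is Lipschitz, under a mean-square bound on the data and the posterior. **If the likelihood is log-concave, an arbitrarily small fraction of a sufficiently large dataset is enough, for every bounded kernel.** The evidence of such models is in general an $N$-dimensional integral with no closed form.

For additive noise whose log-density has two bounded derivatives, **log-concavity is exactly the condition under which this holds for all kernels**. With Student-$t$ noise, for example, there are datasets on which every method must read a constant fraction.

The positive result concerns the information contained in a subset, and does not give a practical algorithm. We show that this is unavoidable in the worst case. For logistic classification, no iterated logarithm describes the achievable saving at all accuracies.

## 2 Problem Setup, Related Work and Background

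### 2.1 Problem setup

Let $k$ be a kernel with $k(x,x)\le1$, let $(x_1,y_1),\dots,(x_N,y_N)$ be a fixed dataset, and let $K$ be its kernel matrix. For a likelihood $p(y\mid u)$, put $\ell(y,u)=-\log p(y\mid u)$ and $\ell_i=\ell(y_i,\cdot)$. The evidence is

$$Z=\mathbb E_{f\sim\mathcal N(0,K)}\exp\Big(-\sum_{i=1}^N\ell_i(f_i)\Big).$$

Write $\mathbb E_{\rm post}$ for the expectation under the posterior of $f$. We call the dataset **$R$-moderate** if

$$\frac1N\sum_i\ell_i(0)^2\le R^2\quad\text{(M1)}\qquad\text{and}\qquad\frac1N\sum_i\mathbb E_{\rm post}f_i^2\le R^2\quad\text{(M2)}.$$

Condition (M2) says that the fitted function has roughly the scale of the prior. If the labels are drawn from the model, its left side has expectation at most one. The condition allows $K$ to have eigenvalues of order $N$.

An estimator knows $N$, the kernel and the likelihood. It sees the first $n$ points after a uniformly random shuffle. Upper bounds in this model also apply to independent, identically distributed data.

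For a given likelihood, let $n^*(N,\varepsilon,R)$ be the least $n$ with the following property. For every kernel with $k(x,x)\le 1$, some estimator is within $\varepsilon N$ of $\log Z$ with probability at least $0.9$ on every $R$-moderate dataset of size $N$.

### 2.2 Related work

Closest to our question are Bartels et al. (2021, 2023). The first paper encloses the log-determinant between a linear extrapolation and a bound given by the noise variance. The second treats the full evidence under Gaussian noise, with bounds that hold in expectation under a monotonicity assumption. Both methods stop when their bounds come close, which need not happen early. Neither treats other likelihoods.

For the kernel $k(x,x')=\mathbf 1\{x=x'\}$ and a constant label, the evidence depends only on the multiplicities of the inputs. Estimating such quantities is the unseen-species problem, where logarithmic savings are known (Valiant and Valiant, 2011; Orlitsky et al., 2016). Kong and Valiant (2017, 2018) estimate covariance spectra and the quality of the best linear predictor from fewer samples than dimensions. They make assumptions on the design, which is Gaussian in their logistic model. Ameli et al. (2025, 2026) extrapolate spectra from submatrices using random-matrix models. To our knowledge, no earlier result covers a non-Gaussian evidence for arbitrary kernels and inputs.

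Several of our ingredients have precedents.

- Degrading a sample further and extrapolating back is the idea of Cook and Stefanski (1994). Complex analysis has been used to undo erasures by Moitra and Saks (2013) and Polyanskiy et al. (2017). Our Theorem 1 differs in applying to powers of the mean of any bounded statistic, with constants independent of $N$.
- The upper bound uses the covering argument of Zhang (2002), path sampling (Gelman and Meng, 1998), and the synchronous coupling of Langevin dynamics (Durmus and Moulines, 2019).
- Hiding a global sign structure from a cycle-free sample is familiar from lower bounds for maximum cut (Kapralov et al., 2015).
- The iterated-logarithm bound builds on the collision lower bound of quantum query complexity and on the construction of bent functions due to Maiorana and McFarland (1973).

### 2.3 Stopped Cholesky decomposition

Order the data so that a subset $P$ comes first, and stop the Cholesky decomposition of $K+I$ after $|P|$ rows. The resulting factor gives access to the residual kernel

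$$k_P(x,x')=k(x,x')-k(x,P)(K_{PP}+I)^{-1}k(P,x').$$

This is the posterior covariance after observations with unit Gaussian noise on $P$. We denote its kernel matrix by $K^P$, and the evidence of the whole dataset under $k_P$ by $Z_P$.

## 3 Stopped Evidence Computation

We first describe the estimator informally. It has three parts.

First, we replace $k$ by $k_P$ for a small random set $P$. On moderate data this barely changes the log evidence per point. It does, however, suppress the large eigenvalues of $K$.

Second, we write $\log Z_P$ as an average of expected losses under tempered posteriors. By log-concavity and the first step, a number of Langevin steps independent of $N$ approximates these expectations. Each step multiplies a vector by $K^P$ and then applies a bounded function to each coordinate.

Third, we predict the output of this recursion without running it on all the data. Matrix products have unbiased estimates from a subset. The nonlinear steps are the obstacle, because the estimates are very noisy and $\mathbb E\psi(\hat u)$ differs from $\psi(\mathbb E\hat u)$. A polynomial approximation of $\psi$ reduces the problem to estimating powers of a mean. An $m$-th power can be estimated from $m$ independent subsets, but the required $m$ is far too large for our budget. Theorem 1 obtains every power from a subset only three times as large.

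> **Algorithm 1.**
> 1. From the first $\lfloor pN\rfloor$ points, generate three independent random subsets $P,S,S'$ of the dataset.
> 2. Factorize $K_{PP}+I$ and replace $k$ by $k_P$.
> 3. Draw a temperature and Gaussian noise. These define a Langevin recursion on all $N$ points.
> 4. Using $S$ and Theorem 1, construct bounded, nearly unbiased estimates of the nonlinear terms of the recursion, one step at a time.
> 5. Using $S'$, estimate the average loss at the last step.
> 6. Repeat steps 3–5 a fixed number of times, and return $-N$ times the average.

## 4 Theoretical Justification

We begin with a statement that does not involve kernels, and then apply it to the evidence. Complete proofs are in the appendices.

### 4.1 Notation

We write $S_q$ for a random subset of $[N]=\{1,\dots,N\}$ that contains each index independently with probability $q$. For a function $G$ of subsets, its *thinning* is

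$$G_\alpha(S)=\mathbb E\,G(S\cap Q),$$

where $S$ is held fixed and $Q$ is distributed as $S_\alpha$. If $G(S)$ can be computed from the points in $S$, so can $G_\alpha(S)$.

The Euclidean and spectral norms are denoted by $\|\cdot\|$. For $v\in\mathbb R^d$ we also use the normalized norms $|v|_q=(d^{-1}\sum_i|v_i|^q)^{1/q}$.

### 4.2 Extrapolation in the sampling rate

**Theorem 1.** *Let $0<p\le1/3$, let $m\ge1$ be an integer, and let $\zeta>0$. There are finitely many rates $q_j\in[2p,3p]$ and real numbers $a_j$, depending only on $p,m,\zeta$, such that for every $N$ and every $G:2^{[N]}\to[-1,1]$,*

$$\Big|\big(\mathbb E\,G(S_p)\big)^m-\sum_ja_j\,\mathbb E\big[G_{p/q_j}(S_{q_j})^m\big]\Big|\le\zeta .$$

The function $q\mapsto\mathbb E[G_{p/q}(S_q)^m]$ can be estimated without bias at small $q$, and it equals the desired power at $q=1$. We show that it is bounded by one on a complex neighbourhood of $[2p,1]$ that depends on neither $N$ nor $G$. The theorem then follows by analytic continuation.

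### 4.3 Application to evidence estimation

**Theorem 2.** *Let $B,R\ge1$ and $\varepsilon,\delta,p\in(0,1)$. There is $N_0=N_0(B,R,\varepsilon,\delta,p)$ such that the following holds for $N\ge N_0$. Let $k(x,x)\le1$, and let every $\ell(y,\cdot)$ be convex and $B$-Lipschitz. There is an estimator $\hat E$, reading at most $pN$ points, such that on every $R$-moderate dataset*

$$\mathbb P\big(|\hat E-\log Z|>\varepsilon N\big)\le\delta .$$

*The one-sided bound $\mathbb P(\hat E>\log Z+\varepsilon N)\le\delta$ requires only (M1). In particular, $n^*(N,\varepsilon,R)=o(N)$ for all fixed $\varepsilon$ and $R$.*

Because of the one-sided bound, kernels that violate (M2) cannot appear much better than they are. A union bound gives the following consequence for kernel selection.

**Corollary 3.** *In the setting of Theorem 2, take $J$ candidate kernels and select the one with the largest estimate. With probability at least $1-J\delta$, its log evidence is at least that of every candidate for which the dataset is $R$-moderate, minus $2\varepsilon N$.*

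## 5 Limits of Early Stopping

In the next two theorems, $y_0$ is a label and $\ell=\ell(y_0,\cdot)$ is twice continuously differentiable with $|\ell'|,|\ell''|\le B$. The hard datasets use this single label and the linear kernel on the unit ball of a separable Hilbert space.

**Theorem 4.** *Suppose that $\ell(u)+\ell(-u)<2\ell(0)$ for some $u$. Then there are $\varepsilon,c,R>0$ such that $n^*(N,\varepsilon,R)\ge cN$ for all large $N$.*

The proof places the data on the edges of a graph with no short cycles. The evidence detects whether the edge signs are globally consistent. A small sample is a forest, and a forest carries no information about consistency.

**Theorem 5.** *Suppose that $\ell$ is convex and not affine, and that $\ell'(0)\ne0$. There is $R$ such that for every integer $h\ge1$ there is $\varepsilon>0$ with*

$$n^*(N,\varepsilon,R)\ge N/\log^{(h)}N\qquad\text{for all large }N.$$

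This applies to the logistic loss. The proof shows that differences of evidences can evaluate neural networks of any fixed depth. We then construct a network in which each additional layer exponentiates the difficulty of predicting the output from a subset of the inputs.

**Corollary 6.** *Let $p(y\mid u)=e^{-\rho(y-u)}$ be a density in $y\in\mathbb R$, where $\rho$ is twice continuously differentiable with bounded $\rho'$ and $\rho''$. Then*

$$n^*(N,\varepsilon,R)=o(N)\ \text{ for all }\varepsilon,R\quad\Longleftrightarrow\quad\rho\text{ is convex}.$$

*In the convex case, the conclusion of Theorem 5 also holds.*

*Proof.* If $\rho$ is convex, apply Theorem 2. Integrability of $e^{-\rho}$ excludes affine $\rho$, so Theorem 5 applies at any $y_0$ with $\rho'(y_0)\ne0$. If $\rho$ is not convex, then by continuity it violates midpoint convexity at some midpoint $y_0$, and Theorem 4 applies. ∎

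**Remark 7 (Gaussian noise).** The Lipschitz assumption in Theorem 2 cannot simply be omitted. Take $k(x,x')=xx'$ on $[-1,1]$ and unit Gaussian noise. Let $N-1$ points equal $((N-1)^{-1/2},1)$, and let the last point be either $(0,0)$ or $(1,0)$. Then

$$y^\top(K+I)^{-1}y=\min_w\Big\{w^2+\sum_i(y_i-x_iw)^2\Big\}$$

equals $(N-1)/2$ or $2(N-1)/3$, respectively, while $\det(K+I)$ is $2$ or $3$. Both datasets are $2$-moderate. A single point therefore changes $\log Z$ by an amount of order $N$, and a sample of size $o(N)$ misses it with probability tending to one.

## 6 Conclusion

### 6.1 Summary

For bounded kernels, moderate datasets and concave Lipschitz log-likelihoods, a vanishing fraction of the data determines the log evidence per point to any fixed accuracy. Among noise models whose log-density has two bounded derivatives, log-concavity characterizes this property. For these models and for logistic classification, the worst-case saving is smaller than any given iterated logarithm once the accuracy is high enough. Large savings must therefore come from structure in the data or the kernel.

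### 6.2 Future work

We do not know whether (M2) can be removed from the two-sided guarantee. Our proof gives no explicit $N_0$, and Theorem 5 does not determine the rate at a fixed accuracy. It would also be useful to prove the lower bounds for standard radial kernels.

## Appendix A. Background Material

We use the following published results.

**Fact A (hypercontractivity; O'Donnell, 2014, Chapter 10).** Let $Y_i$ be independent copies of a mean-zero random variable with two values, and let $m\ge1$. There is a constant $C_m$, depending only on $m$ and the law of $Y_1$, such that for all real coefficients $b_A$,

$$\Big(\mathbb E\Big|\sum_Ab_A\prod_{i\in A}Y_i\Big|^m\Big)^{1/m}\le\Big(\sum_AC_m^{|A|}b_A^2\Big)^{1/2}.$$

**Fact B (Erdős and Sachs, 1963).** For every $g\ge3$ there is a $10$-regular graph with at most $10^g$ vertices and girth at least $g$.

**Fact C (Marcus, Spielman and Srivastava, 2015).** The edges of any $d$-regular graph, $d\ge3$, can be signed so that every eigenvalue of the signed adjacency matrix is at most $2\sqrt{d-1}$.

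**Fact D (Aaronson and Shi, 2004; for this range, Ambainis, 2005, and Kutin, 2005).** Let $M$ be even. Consider a real polynomial in the indicators $\mathbf 1\{\pi(a)=v\}$ that takes values in $[0,1]$ for every map $\pi:[M]\to[M]$. If it is at least $2/3$ on permutations and at most $1/3$ on two-to-one maps, its degree is $\Omega(M^{1/3})$.

## Appendix B. Proof of Theorem 1

Let $\tilde G(x_1,\dots,x_N)$ be the multilinear extension of $G$, so that $G_\alpha(S)=\tilde G(\alpha\mathbf 1_S)$. Write $e_a$ for evaluation of a univariate polynomial at $a$. For complex $q\ne0$, define

$$\lambda_q=q\,e_{p/q}+(1-q)e_0,\qquad F(q)=\lambda_q^{\otimes N}(\tilde G^m).$$

The function $F$ is holomorphic. On $[2p,1]$ it equals $\mathbb E[G_{p/q}(S_q)^m]$, and $F(1)=(\mathbb EG(S_p))^m$.

**A dimension-free bound.** Let $Y$ equal $2$ with probability $1/3$ and $-1$ otherwise. Then $\mathbb EY=0$ and $\mathbb EY^j\ge1$ for $j\ge2$. Take $C_m$ from Fact A and put $\tau=(p/(2C_m))^{1/2}$.

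Fix $q_0\in[2p,1]$ and let $a=p/q_0\in[p,1/2]$. We have

$$\lambda_q=(1-q_0)e_0+q_0\mu,\qquad\text{where }\ \mu=e_a+(\lambda_q-\lambda_{q_0})/q_0 .$$

Put $c_j=\mu((x-a)^j)$. Since $\lambda_q(1)=1$ and $\lambda_q(x)=p$ for every $q$, we have $c_0=1$ and $c_1=0$. For $2\le j\le m$, the number $c_j$ is continuous in $(q,q_0)$ and vanishes at $q=q_0$. Hence there is $\varrho\in(0,p)$, depending only on $p$ and $m$, such that $|q-q_0|<\varrho$ implies

$$|c_j|\le\mathbb E(\tau Y)^j\qquad(0\le j\le m).\tag{1}$$

Expanding the tensor power gives

$$F(q)=\mathbb E\big[\mu^{\otimes S}(\tilde G_S^{\,m})\big],\qquad S=S_{q_0},$$

where $\tilde G_S$ is $\tilde G$ with the variables outside $S$ set to zero. Write $\tilde G_S=\sum_{A\subseteq S}g_A\prod_{i\in A}(x_i-a)$. Parseval's identity for Bernoulli$(a)$ variables gives

$$\sum_Ag_A^2\,(a(1-a))^{|A|}\le1,\qquad\text{and}\quad a(1-a)\ge p/2.$$

For sets $A_1,\dots,A_m$, let $n_i$ be the number of them that contain $i$. By (1) and Fact A,

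$$
\begin{aligned}
\big|\mu^{\otimes S}(\tilde G_S^{\,m})\big|
&\le\sum_{A_1,\dots,A_m}\prod_l|g_{A_l}|\prod_{i\in S}|c_{n_i}|\\
&\le\mathbb E\Big(\sum_A|g_A|\tau^{|A|}\prod_{i\in A}Y_i\Big)^m\\
&\le\Big(\sum_Ag_A^2(p/2)^{|A|}\Big)^{m/2}\le1 .
\end{aligned}
$$

Thus $|F|\le1$ on $\Omega=\{q\in\mathbb C:\operatorname{dist}(q,[2p,1])<\varrho\}$.

**Continuation.** Consider the Hilbert space of square-integrable holomorphic functions on $\Omega$. Point evaluations are continuous on this space. By the identity theorem, only the zero function is annihilated by all evaluations in $[2p,3p]$. These evaluations therefore span a dense subspace of the dual.

Choose a finite combination of them within $\zeta/\sqrt{\operatorname{area}(\Omega)}$ of evaluation at $1$. This choice depends only on $p,m,\zeta$, and its error on $F$ is at most $\zeta$. Since $F$ is real on the real axis, we may replace the coefficients by their real parts. ∎

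## Appendix C. Proof of Theorem 2

We need two definitions. A matrix $K$ is **$\Lambda$-tame** if $K_{ii}\le1$ and $K=\Psi\Psi^\top$ for some $\Psi\in\mathbb R^{N\times N}$ with

$$|\Psi w|_{3/2}\le\Lambda|w|_2\ \text{ for all }w,\qquad\|\Psi\|\le\Lambda\log N .$$

By duality, this implies

$$|\Psi^\top z|_2\le\Lambda|z|_3,\qquad|Kz|_{3/2}\le\Lambda^2|z|_3.\tag{2}$$

A **$(T,L)$-program** over $K$ is a recursion

$$u^t=K\sum_{s<t}c_{ts}z^s,\qquad z_i^t=\psi_{t,i}(u_i^t),\qquad t=0,\dots,T,$$

with output $N^{-1}\sum_iz_i^T$. The coefficients are known and satisfy $\sum_s|c_{ts}|\le1$. Each $\psi_{t,i}$ is bounded by $L$, is $L$-Lipschitz, and becomes known when point $i$ is read.

*Proof of Theorem 2.* Let $P=S_\eta$ with $\eta=\min\{p/4,\ \varepsilon\delta/(4R^2)\}$. By Lemma 8 and Markov's inequality,

$$\mathbb P(\log Z_P>\log Z+\varepsilon N/2)\le\delta/4 .$$

Under (M2), the opposite deviation also has probability at most $\delta/4$. By Lemma 9, $K^P$ is $\Lambda$-tame with probability $1-o(1)$. Condition on such a $P$.

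Put $\zeta=\varepsilon/8$ and draw $M$ independent programs from Lemma 11 for $K^P$. By Hoeffding's inequality, for a sufficiently large constant $M$ their average output is within $2\zeta$ of $-N^{-1}\log Z_P$ with probability at least $1-\delta/4$. Estimate all $M$ outputs by Lemma 10, using the same two independent copies of $S_{p/8}$. With probability $1-o(1)$, every error is at most $2\zeta$. Let $\hat E$ be $-N$ times the average estimate. On these events, $|\hat E-\log Z_P|\le\varepsilon N/2$.

The union of the three subsets is a Bernoulli sample of rate at most $p/2$. To generate it, draw its binomial size, take that many points from the shuffled dataset, and assign memberships with the appropriate conditional probabilities. The size exceeds $pN$ with probability $o(1)$, in which case we return zero. The total failure probability is at most $3\delta/4+o(1)$, uniformly in the kernel, likelihood and dataset. ∎

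**Lemma 8 (Effect of the residual kernel).** *For every $P$,*

$$-\frac12\sum_{i\in P}\mathbb E_{\rm post}f_i^2\le\log Z_P-\log Z\le\frac{|P|}2 .$$

*Proof.* The density of $\mathcal N(0,K^P)$ with respect to $\mathcal N(0,K)$ is $\det(I+K_{PP})^{1/2}\exp(-\|f_P\|^2/2)$. Hence

$$Z_P/Z=\det(I+K_{PP})^{1/2}\;\mathbb E_{\rm post}\exp(-\|f_P\|^2/2).$$

Now use $0\le\log\det(I+K_{PP})\le|P|$, and Jensen's inequality for the lower bound. ∎

**Lemma 9 (The residual kernel is tame).** *For $\eta\in(0,1)$ there is $\Lambda=\Lambda(\eta)$ such that, for $N\ge4$ and $P=S_\eta$, the matrix $K^P$ is $\Lambda$-tame with probability at least $1-(\log_2N)/N$.*

*Proof.* Write $K=\Phi\Phi^\top$ with $\Phi$ square. Its rows satisfy $\|\phi_i\|\le1$. Then $K^P=\Psi\Psi^\top\preceq K$ for $\Psi=\Phi(I+\Phi_P^\top\Phi_P)^{-1/2}$. We must bound $u=\Phi w$ for all $w$ such that

$$\|w\|^2+\sum_{i\in P}u_i^2\le N.\tag{3}$$

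Fix a power of two $t\in[2,\sqrt N]$. Starting from $\tilde w=0$, repeat the following step. If $|\langle\phi_i,w-\tilde w\rangle|>t$ for some $i$, add $\pm t\phi_i$ to $\tilde w$, with the sign of that inner product. Each step lowers $\|w-\tilde w\|^2$ by at least $t^2$, so there are at most $s=\lfloor N/t^2\rfloor$ steps. The final $\tilde w$ lies in a set that does not depend on $P$ and has size at most

$$\binom{2N+s}{s}\le(3et^2)^{N/t^2}\le\exp(6Nt^{-2}\log t).$$

Put $A(\tilde w)=\{i:|\langle\phi_i,\tilde w\rangle|>2t\}$ and $m_t=64Nt^{-2}\log(t)/\eta$. If $|A(\tilde w)|\ge m_t$, Chernoff's inequality gives

$$\mathbb P\big(|A(\tilde w)\cap P|\le\eta m_t/2\big)\le\exp(-8Nt^{-2}\log t).$$

A union bound over $\tilde w$ leaves $\exp(-2Nt^{-2}\log t)\le1/N$. Exclude these events for all $t$.

If $w$ satisfies (3), each $i\in A(\tilde w)$ has $|u_i|>t$. Thus $|A(\tilde w)\cap P|\le N/t^2\le\eta m_t/2$, which forces $|A(\tilde w)|<m_t$. Every $i$ with $|u_i|>3t$ belongs to $A(\tilde w)$. Since also $|u_i|\le\sqrt N$,

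$$|u|_q^q\le6^q+\sum_t(6t)^q\,\frac{64\log t}{\eta t^2}.$$

This is $O(1/\eta)$ for $q=3/2$ and $O(\eta^{-1}\log^2N)$ for $q=2$. ∎

**Lemma 10 (Predicting the output of a program).** *Fix $\Lambda,T,L$, a rate $p\in(0,1)$ and $\zeta>0$. From two independent copies of $S_p$, the output of any $(T,L)$-program over a $\Lambda$-tame matrix can be estimated to within $2\zeta$ with probability $1-o(1)$. The $o(1)$ is uniform over programs and matrices.*

*Proof.* Constants may depend on the fixed parameters, but not on $N$, the matrix or the program. Call $U:2^{[N]}\to\mathbb R^N$ *local* if $U_i(S)$ can be computed from the points in $S\cup\{i\}$. Define its discrete Jacobian by

$$J_U(S)_{ij}=U_i(S\cup\{j\})-U_i(S\setminus\{j\}).$$

Call $U$ *regular* if $\sup_S\|J_U(S)\|\le C(\log N)^C$ for a constant $C$.

**Operations that preserve regularity.** This is immediate for averages, for sums of boundedly many terms with bounded diagonal coefficients, and for multiplication by $K$. We need three further operations.

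(a) For a fixed set $Q$, the map $S\mapsto U(S\cap Q)$ has Jacobian $J_U(S\cap Q)\operatorname{diag}(\mathbf 1_Q)$.

(b) If $|U_i|\le C$, the Jacobian of $\operatorname{diag}(\mathbf 1_{S\cap Q})U(S)$ differs from $\operatorname{diag}(\mathbf 1_{S\cap Q})J_U(S)$ by a diagonal matrix of norm at most $3C$.

(c) Let $|\chi'|,|\chi''|\le C$ on an interval containing all values of the $U_i$. By Taylor's theorem, the Jacobian of $(\chi(U_i))_i$ is

$$\operatorname{diag}(\chi'(U_i(S)))J_U(S)+E,\qquad|E_{ij}|\le C\,J_U(S)_{ij}^2 .$$

Every absolute row and column sum of $E$ is at most $C\|J_U(S)\|^2$. Hence $\|E\|\le C\|J_U(S)\|^2$.

**Claim.** *For each $t\le T$, each $p\in(0,1)$ and each $\zeta>0$, there is a local regular $X$, with entries bounded by a constant, such that $|\mathbb EX(S_p)-z^t|_3\le\zeta$.*

For $t=0$, take $X=z^0$. For $t>0$, put $p_1=p/6$ and $p_2=1-(1-p_1)^2\le p/3$. By induction, obtain $X^s$ for all $s<t$ at rate $p_1$ and accuracy $\zeta_1$, to be chosen below. Let $V=\sum_sc_{ts}X^s$, and let $C_1$ bound its entries.

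Choose random sets $Q,Q'$, independent of $S_{p_2}$, such that $S_{p_2}\cap Q$ and $S_{p_2}\cap Q'$ are independent copies of $S_{p_1}$. To do so, give each index two independent Bernoulli$(p_1)$ marks, conditioned on not both being zero. For a constant $M$, define

$$U(S)=p_1^{-1}K\operatorname{diag}(\mathbf 1_{S\cap Q'})V(S\cap Q),\qquad G_i(S)=\mathbb E_{Q,Q'}\tanh(U_i(S)/M).$$

The map $G$ is local and regular. Independence gives $\mathbb EU(S_{p_2})=K\,\mathbb EV(S_{p_1})$. By (2), this mean is within $\Lambda^2\zeta_1$ of $u^t$ in $|\cdot|_{3/2}$, and $|U|_{3/2}\le\Lambda^2C_1/p_1$ always.

Put $\bar G=\mathbb EG(S_{p_2})$. Since $|x-\tanh x|\le|x|^{3/2}$,

$$|M\bar G-u^t|_1\le\Lambda^2\zeta_1+(\Lambda^2C_1/p_1)^{3/2}M^{-1/2}.$$

The vector $\bar z$ with entries $\psi_{t,i}(M\bar G_i)$ satisfies $|\bar z-z^t|_3^3\le4L^3|M\bar G-u^t|_1$. Choose first $\zeta_1$ and then $M$ so that $|\bar z-z^t|_3\le\zeta/2$.

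On $[-1,1]$, the function $x\mapsto\psi_{t,i}(Mx)$ is within $\zeta/4$ of a Bernstein polynomial $\sum_{m=0}^db_{im}x^m$. The degree and the coefficients are bounded by constants. For each $m\ge1$, take $q_{mj}$ and $a_{mj}$ from Theorem 1 at rate $p_2$, with an accuracy small enough that the errors, weighted by the $|b_{im}|$, sum to at most $\zeta/4$. Note that $q_{mj}\le p$. Set

$$X_i(S)=b_{i0}+\sum_{m=1}^db_{im}\sum_ja_{mj}\,\mathbb E\Big[(G_i)_{p_2/q_{mj}}(S\cap Q_{mj})^m\Big],$$

where the expectation is over $Q_{mj}$, distributed as $S_{q_{mj}/p}$. This map is local and bounded, and it is regular by the operations above. Since $S_p\cap Q_{mj}$ is distributed as $S_{q_{mj}}$, Theorem 1 gives $|\mathbb EX_i(S_p)-\bar z_i|\le\zeta/2$. The claim follows.

**Concentration.** Take $X$ for $t=T$. With independent copies $S,S'$ of $S_p$, return $(pN)^{-1}\sum_{i\in S'}X_i(S)$. The bias is at most $\zeta$. The variance conditional on $S$ is $O(1/N)$. By the Efron–Stein inequality, the conditional mean has variance at most

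$$N^{-2}\,\mathbb E\|J_X(S)^\top\mathbf 1\|^2\le C^2(\log N)^{2C}/N .$$

Chebyshev's inequality completes the proof. ∎

Convexity is used only in the next lemma.

**Lemma 11 (The evidence as the output of a program).** *Given $\Lambda,B,R,\zeta$, there are $T,L$ with the following property. Let $K$ be $\Lambda$-tame, and let the $\ell_i$ be convex, $B$-Lipschitz and satisfy (M1). There is a random $(T,L)$-program whose expected output is within $\zeta$ of $-N^{-1}\log Z$. Its random functions at any set of points can be generated from those points alone.*

*Proof.* Convolving each $\ell_i$ with a Gaussian of standard deviation $\sigma$ changes $N^{-1}\log Z$ by at most $B\sigma$, and makes $\ell_i''\le B/\sigma$. After adjusting constants, we may therefore assume $|\ell_i'|,|\ell_i''|\le B$. Below, $C$ denotes constants depending only on $\Lambda,B,R$.

Put $\mathcal L(f)=\sum_i\ell_i(f_i)$ and $\psi=\nabla\mathcal L$. Since $|\ell_i'(a)-\ell_i'(b)|\le2B|a-b|^{1/2}$,

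$$|\psi(f)-\psi(f')|_3\le2B|f-f'|_{3/2}^{1/2}.\tag{4}$$

For $\beta\in[0,1]$, let $\pi_\beta(w)\propto\exp(-\|w\|^2/2-\beta\mathcal L(\Psi w))$. Differentiating its log normalizer in $\beta$ gives

$$-\log Z=\int_0^1\mathbb E_{\pi_\beta}\mathcal L(\Psi w)\,d\beta.\tag{5}$$

Integration by parts and (2) give $\mathbb E_{\pi_\beta}|w|_2^2\le1+\Lambda B\,\mathbb E_{\pi_\beta}|w|_2$, so this second moment is at most $C$.

Let $w_t$ be the stationary Langevin diffusion for $\pi_\beta$. Using the same Brownian motion $W$, let $do_t=-o_t\,dt+\sqrt2\,dW_t$ with $o_0=0$, and put $g_t=\Psi o_t$. Then $v_t=w_t-o_t$ solves

$$\dot v_t=-b_t(v_t),\qquad b_t(v)=v+\beta\Psi^\top\psi(g_t+\Psi v).$$

By convexity, $\langle b_t(v)-b_t(v'),v-v'\rangle\ge\|v-v'\|^2$.

Let $\bar v_t$ be the piecewise linear Euler approximation with step $\gamma\le1$ and $\bar v_0=0$. By (2) and induction, $|\bar v_t|_2\le\Lambda B$ and $|\dot{\bar v}_t|_2\le2\Lambda B$. For $t\in[j\gamma,(j+1)\gamma]$ we have $\mathbb E|g_t-g_{j\gamma}|_2^2\le3\gamma$, because $K_{ii}\le1$. By (2) and (4), the defect $e_t=b_t(\bar v_t)-b_{j\gamma}(\bar v_{j\gamma})$ satisfies

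$$\mathbb E|e_t|_2\le2\Lambda B\gamma+2\Lambda B\,\mathbb E\big(|g_t-g_{j\gamma}|_{3/2}+2\Lambda^2B\gamma\big)^{1/2}\le C\gamma^{1/4}.$$

Strong monotonicity gives $\frac d{dt}|v_t-\bar v_t|_2\le-|v_t-\bar v_t|_2+|e_t|_2$ almost everywhere. With $\bar f=g_{T\gamma}+\Psi\bar v_{T\gamma}$, it follows that

$$\frac1N\big|\mathbb E\mathcal L(\bar f)-\mathbb E_{\pi_\beta}\mathcal L(\Psi w)\big|\le B\Lambda\,\mathbb E|v_{T\gamma}-\bar v_{T\gamma}|_2\le C(e^{-T\gamma}+\gamma^{1/4}).$$

Choose $\gamma$ and then $T$ to make this at most $\zeta/2$.

Next, $\mathbb E|\bar f|_{3/2}^{3/2}\le C$. Together with (M1), this gives $N^{-1}\sum_i\mathbb E|\ell_i(\bar f_i)|^{3/2}\le C$. Clipping each loss to $[-L,L]$ therefore changes the expected average by at most $CL^{-1/2}$. Choose $L\ge B$ to make this at most $\zeta/2$.

The Euler recursion is a program with

$$c_{ts}=-\beta\gamma(1-\gamma)^{t-1-s},\qquad\psi_{t,i}(u)=\ell_i'(g_{t\gamma,i}+u)\quad(t<T),$$

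and with $\psi_{T,i}(u)$ the clipped value of $\ell_i(g_{T\gamma,i}+u)$. Draw $\beta$ uniformly and use (5). Finally, the law of $g$ on any set of points depends only on the corresponding submatrix of $K$. ∎

## Appendix D. Proofs of Theorems 4 and 5

We first replace the evidence by an optimization problem.

**Lemma 12 (Replication).** *Let $\ell$ be continuously differentiable with $|\ell'|\le B$. Let $a_1,\dots,a_D$ have a Gram matrix of norm at most $\Theta$, and put*

$$\mathcal L(v)=\sum_j\ell(\langle a_j,v\rangle),\qquad\mathcal M=\min_v\{\|v\|^2/2+\mathcal L(v)\}.$$

*For an integer $r\ge\max(2,\Theta)$, form a dataset with $r$ copies of each $a_j/\sqrt r$ and the linear kernel. Its inputs lie in the unit ball, it satisfies (M2) with $R^2=2+B^2\Theta^2$, and*

$$\Big|\frac{-\log Z}{rD}-\frac{\mathcal M}D\Big|\le B\sqrt{\frac\Theta r}+\frac{2B^2\Theta+\log r}{r}.$$

*Proof.* We may work in $\mathbb R^D$. We have $\|a_j\|^2\le\Theta\le r$. The function $\mathcal L$ is $\Gamma$-Lipschitz with $\Gamma=B\sqrt{\Theta D}$, and $Z=\mathbb E\exp(-r\mathcal L(w/\sqrt r))$ for standard Gaussian $w$.

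If $v^*$ attains $\mathcal M$, the Gibbs variational inequality with $\mathcal N(\sqrt rv^*,I)$ gives $-\log Z\le r\mathcal M+\Gamma\sqrt{rD}$.

Conversely, a minimizer of $(1-1/r)\|v\|^2/2+\mathcal L(v)$ has norm at most $2\Gamma$. This minimum is therefore at least $\mathcal M-2\Gamma^2/r$. Gaussian integration yields $Z\le\exp(-r\mathcal M+2\Gamma^2)\,r^{D/2}$.

Integration by parts gives $\mathbb E_{\rm post}\|w\|^2\le D+\sqrt r\,\Gamma\,\mathbb E_{\rm post}\|w\|$, and hence $\mathbb E_{\rm post}\|w\|^2\le2D+r\Gamma^2$. Condition (M2) follows from $\|f\|^2\le\Theta\|w\|^2$. ∎

In both proofs we pad the dataset to size $N$ with zero inputs. This adds a known constant to $\log Z$ and preserves (M2). Condition (M1) holds once $R\ge|\ell(0)|$.

An estimator reading $n$ points can be run on $S_{2n/N}$, except with probability $o(1)$ as $n\to\infty$. We may therefore work with Bernoulli samples.

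### D.1 Proof of Theorem 4

Put $\tilde\ell(u)=\ell(u)+\ell(-u)-2\ell(0)$ and $\kappa=\sup_{u\ne0}(-\tilde\ell(u)/u^2)\in(0,B]$. Choose $u_0\neq0$ with $\tilde\ell(u_0)\le-0.9\kappa u_0^2$, and let $\alpha^2=1/(32\kappa)$.

Take a $10$-regular graph on $d$ vertices with edge signs $s_{ab}$. To each edge $a<b$ assign the two vectors $\pm\alpha(\mathbf e_a+s_{ab}\mathbf e_b)$. There are $D=10d$ vectors, and their Gram matrix has norm at most $40\alpha^2$. The objective of Lemma 12 is

$$D\ell(0)+\frac{\|v\|^2}2+\sum_{\text{edges}}\tilde\ell\big(\alpha(v_a+s_{ab}v_b)\big).$$

For the signing in Fact C, $\sum(v_a+s_{ab}v_b)^2\le16\|v\|^2$. The last sum is then at least $-\|v\|^2/2$, so $\mathcal M=D\ell(0)$.

For the all-positive signing, the vector with all entries $u_0/(2\alpha)$ gives

$$\mathcal M\le D\ell(0)+4\kappa u_0^2d-4.5\kappa u_0^2d=D\big(\ell(0)-\kappa u_0^2/20\big).$$

Fix $r$ so that Lemma 12 preserves at least half of this gap. Let $g=\lfloor\frac12\log_{10}N\rfloor$, and use enough disjoint copies of the graph in Fact B that $N/2\le rD\le N$. The two log evidences then differ by at least $\kappa u_0^2N/80$.

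In either signing, replace $s_{ab}$ by $s_{ab}\sigma_a\sigma_b$, where the $\sigma_a$ are independent uniform signs. A change of variables shows that the evidence is unchanged. On any forest, the new signs are independent and uniform. The two sample distributions therefore agree whenever the sampled edges form a forest.

At sampling rate $2c$, each edge is seen independently with probability at most $4rc$. Every cycle contains a path of $g-1$ edges. The probability of seeing a cycle is thus at most $N(40rc)^{g-1}$, which is $o(1)$ for $c=1/(40000r)$. No estimator can then succeed in both cases with probability $0.9$ when $\varepsilon<\kappa u_0^2/160$. ∎

### D.2 Proof of Theorem 5

Let $\mathcal H$ denote the orthogonal Walsh–Hadamard matrix of the appropriate order.

**Lemma 13 (Hiding a bit).** *For $\zeta\in(0,1)$ there is $c>0$ such that, for every large power of four $m$, there are laws $\nu_+,\nu_-$ on $\{\pm1\}^m$ with the following properties.*

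1. *They agree on every set of at most $cm^{1/6}$ coordinates.*
2. *With probability at least $1-\zeta$, all entries of $\mathcal Hx$ lie in $\{\pm1\}$ under $\nu_+$, and in $\{0,\pm2\}$ under $\nu_-$.*

*Proof.* Write $m=M^2$ and identify $[M]$ with $\mathbb F_2^{\log_2M}$. For $\pi:[M]\to[M]$, set $x(a,b)=(-1)^{\langle\pi(a),b\rangle}$. Then

$$(\mathcal Hx)(u,v)=\sum_{a:\pi(a)=v}(-1)^{\langle a,u\rangle}.$$

These values lie in $\{\pm1\}$ on the set $A_+$ of permutations, and in $\{0,\pm2\}$ on the set $A_-$ of two-to-one maps. Each coordinate of $x$ depends on one value of $\pi$.

Let $\mathcal V$ be the span of the functions that depend on at most $cm^{1/6}$ values of $\pi$. By linear programming duality, the maximum of $\nu_+(A_+)+\nu_-(A_-)$ over pairs of laws on maps that agree on $\mathcal V$ equals

$$\min_{q\in\mathcal V}\Big\{\max_\pi(\mathbf 1_{A_+}-q)+\max_\pi(\mathbf 1_{A_-}+q)\Big\}.$$

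Suppose this value is below $2-\zeta$. Shift the minimizing $q$ so that the second maximum is one. Then $|q|\le1$ everywhere, $q\le0$ on $A_-$, and $q\ge\zeta$ on $A_+$.

Compose $q$ with a polynomial that maps $[-1,1]$ into $[0,1]$, is at most $1/3$ on $[-1,0]$, and is at least $2/3$ on $[\zeta,1]$. Its degree depends only on $\zeta$. For small $c$, the composition contradicts Fact D. Hence the maximum is at least $2-\zeta$, and each of its two terms is at least $1-\zeta$. ∎

*Proof of Theorem 5.* Put $H=h+2$ and $\psi=\ell'$. Constants may depend on $\ell$ and $h$, but not on $N$.

**Step 1: a random tree.** Draw a uniform sign $x^H$ at the root. Each sign at level $k$ independently generates $m_k$ children at level $k-1$, using the corresponding law of Lemma 13. The sizes $m_k$ are chosen in Step 4. Let $x^k$ be the vector of signs at level $k$, and let $m=\prod_km_k$ be the number of leaves.

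The function $\psi$ is bounded, monotone and nonconstant. Its steep rescalings approximate step functions. The functions $u\mapsto\psi(au+b)$ therefore span all functions on $\{0,\pm1,\pm2\}$. Choose

$$\varphi(u)=\sum_{j=1}^Jc_j\psi(a_ju+b_j),\qquad\varphi(\pm1)=1,\quad\varphi(0)=\varphi(\pm2)=-1.$$

Let $C_0$ bound both $|\varphi|$ and its Lipschitz constant.

Set $\hat x^0=x^0$. Obtain $\hat x^k$ from $\hat x^{k-1}$ by applying $\mathcal H$ to each block of siblings, applying $\varphi$ entrywise, and averaging over the block. This map is $C_0$-Lipschitz in $|\cdot|_2$. Applied to the true children, it returns each parent with probability at least $1-\zeta$. Hence

$$\big(\mathbb E|\hat x^k-x^k|_2^2\big)^{1/2}\le C_0\big(\mathbb E|\hat x^{k-1}-x^{k-1}|_2^2\big)^{1/2}+(C_0+1)\sqrt\zeta .$$

Fix $\zeta$ so that $|\hat x^H-x^H|\le1/2$ with probability at least $0.99$. Since $\ell'(0)\ne0$, there are constants $t\ne0$ and $\Delta>0$ such that, on this event,

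$$x^H\big(\ell(t\hat x^H)-\ell(0)\big)\ge\Delta.\tag{6}$$

**Step 2: the decoder as a network.** We express this computation with the activation $\psi$.

- Layer $0$ has one neuron per leaf. Its input is zero, so its output is $\psi(0)\ne0$. Its outgoing weights are multiplied by the sign of the leaf.
- For $1\le k\le H$, layer $k$ has the inputs $a_j(\mathcal H\hat x^{k-1})_i+b_j$, where $\mathcal H$ acts blockwise. The vector $\hat x^k$ is linear in its outputs.
- Layer $H+1$ has the single input $t\hat x^H$.

To supply the constants $b_j$, double each of the layers $0,\dots,H$ by adding neurons with input zero. The inputs of every later layer are now linear in the outputs of the preceding one. These linear maps have norm at most a constant $C_1$ with respect to $|\cdot|_2$, since they consist of block averages, orthogonal maps and fixed coefficients.

Every layer width divides $2Jm$. For an integer $s\ge\max(2,4C_1)$, duplicate the neurons of each layer equally often, so that layer $k$ has

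$$D_k=2Jm\,s^{2(H+1-k)}$$

neurons. Let the next layer read the average of the copies. This preserves the bound $C_1$. The Euclidean norm of each weight matrix $W_k$ is consequently at most $C_1/s$.

**Step 3: the network as an optimization problem.** Let $W$ be the block subdiagonal matrix with blocks $W_k$, and put

$$A=(2C_1/s)I-W-W^\top .$$

Then $0\preceq A\preceq I$. Fix vectors with Gram matrix $A$ when all leaves are positive. For other leaf values, multiply the corresponding vectors of layer $0$ by the leaf signs. This produces the correct Gram matrix, and every vector depends on at most one leaf.

For $\theta\in\{0,1\}$, let $\mathcal M_\theta$ be the minimum in Lemma 12 when the losses of the last layer are multiplied by $\theta$. Let $u$ be the vector of inner products with the minimizer, and $u^k$ its part in layer $k$. Stationarity gives $u=-Az$, where $z$ is $\psi(u)$ with its last layer multiplied by $\theta$. Therefore

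$$|u^0|_2\le3BC_1/s,\qquad|u^k-W_k\psi(u^{k-1})|_2\le3BC_1/s\quad(k\ge1).$$

Indeed, the diagonal of $A$ contributes at most $2BC_1/s$, and $W_{k+1}^\top$ contributes at most $BC_1/s^2$. By induction over the layers, $|u^{H+1}-t\hat x^H\mathbf 1|_2=O(1/s)$ for both values of $\theta$.

The difference $\mathcal M_1-\mathcal M_0$ lies between the total losses of the last layer at the two minimizers. Replacing the vectors of the last layer by zero gives a second instance, with minimum $\mathcal M'=\mathcal M_0+D_{H+1}\ell(0)$. Thus

$$\mathcal M_1-\mathcal M'=D_{H+1}\big(\ell(t\hat x^H)-\ell(0)+O(1/s)\big).$$

Fix $s$ so that the error term is at most $\Delta/2$. The last layer is then a constant fraction of all vectors. Apply Lemma 12 to both instances, with $\Theta=1$ and a sufficiently large constant $r$. We obtain two datasets of size $C_2m$ for a constant $C_2$. They are $R$-moderate with $R^2=2+B^2+\ell(0)^2$. By (6), their evidences $Z_1,Z'$ satisfy

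$$x^H(\log Z'-\log Z_1)\ge c_2m\tag{7}$$

with probability at least $0.99$, for a constant $c_2>0$.

**Step 4: the sample does not reveal the root.** For $k<H$, let $m_k$ be the least power of four that is at least $(\log^{(H-k)}N)^7$. Let $m_H$ be the largest power of four with $C_2m\le N$. Then $m\ge N/(4C_2)$. Pad both datasets to size $N$, and take $\varepsilon<c_2/(8C_2)$.

Suppose an estimator attains this accuracy from $\lfloor N/\log^{(h)}N\rfloor$ points. Run it on both datasets with the same sampled indices. By (7), comparing the outputs recovers $x^H$ with probability at least $0.79-o(1)$.

Each leaf affects at most $C_2$ points. The samples can therefore be simulated from an experiment that reveals each leaf independently with probability $p_0=2C_2/\log^{(h)}N$.

Suppose signs at level $k-1$ are revealed independently with probability $p_{k-1}\le1/(2m_k)$. The probability that more than $cm_k^{1/6}$ siblings in a block are revealed is at most

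$$p_k:=2^{-cm_k^{1/6}}.$$

By Lemma 13, the two laws of the observed block are then within $p_k$ in total variation. They can be written as $(1-p_k)\omega+p_k\omega_\pm$ for probability laws $\omega,\omega_+,\omega_-$. Blocks are independent given their parents. The observation at level $k-1$ can therefore be simulated by revealing each sign at level $k$ independently with probability $p_k$.

For large $N$ this step applies at every level. We have $p_0m_1\to0$, because $m_1\le4(\log^{(h+1)}N)^7$. For $1\le k<H$, we have

$$\log m_{k+1}=O(\log^{(H-k)}N),\qquad\log(1/p_k)=\Omega\big((\log^{(H-k)}N)^{7/6}\big),$$

so $p_km_{k+1}\to0$. Finally, $p_H\to0$. No rule can recover the root with probability above $1/2+o(1)$, a contradiction. ∎
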